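\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Efficient inference on homophily in the network Poisson model on a sparse random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The network Poisson model describes a weighted directed network by two parameters per node and a coefficient $\gamma$ of covariates. We study it when expected degrees stay bounded. Counts occur on an observed random graph of exposed pairs, whose mean degree is proportional to a constant $D$. Node types are independent and identically distributed, and covariates and node parameters are bounded. We obtain an information matrix $I(D)$ that vanishes below an explicit threshold $D_c$ and, under a rank condition, is positive definite above it. For all but countably many $D>D_c$, the conditional maximum likelihood estimator is asymptotically normal with covariance $\{nI(D)\}^{-1}$ and Wilks' theorem holds. At these $D$, the exact conditional test has the largest local maximin power among all tests whose level is asymptotically correct uniformly in the node parameters. This power equals the level when $D<D_c$. It also equals the level, at every $D$, if the weights are replaced by indicators.
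\end{abstract}

\section{Introduction}

\subsection{Background}
Networks of messages, referrals or shipments are often sparse and weighted, with heterogeneous degrees and homophily. \cite{XW} proposed the network Poisson model for such data, as a weighted counterpart of the covariate-$p_0$ model [\cite{YJFL}]. Their theory for the maximum likelihood estimator (MLE) requires degrees that grow polynomially with the number $n$ of nodes. \cite{FW} treat the dense case and show that the Poisson MLE has no first-order bias there. \cite{WWY} consider bipartite networks.

If all pairs have comparable means and degrees are bounded, almost every positive weight equals one. A network is both sparse and weighted when each node interacts repeatedly with a few partners. The node parameters then cannot be estimated consistently, and the MLE of $\gamma$ can be inconsistent, as for stratified $2\times2$ tables [\cite{Breslow}].

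The classical remedy is to condition on the degrees. With one-way effects the conditional likelihood is a product of independent factors. Its maximizer is asymptotically normal [\cite{Andersen}] and efficient [\cite{Hahn}]. In a network it does not factorize, so the literature has used small subgraphs such as tetrads [\cite{Graham}, \cite{Jochmans}, \cite{RLWC}]. \cite{RLWC} study the resulting loss of information. A random graph of bounded mean degree has only $O_p(1)$ cycles of any fixed length, so small subgraphs are of no use there.

For general networks, \cite{BD} characterize the moment restrictions that are free of node parameters and leave a deeper analysis of estimation open; see also \cite{BJW}. \cite{DLP} prove limit theorems for Poisson tables given their margins, in a regime described by matrix scaling. To our knowledge, neither the limit law of the conditional MLE nor the efficiency bound was known on random graphs of bounded mean degree. This paper supplies both.

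\subsection{The Model}
Let $\G$ be an observed set of ordered pairs $(i,j)$, $i\ne j$, which we call \emph{exposed}. Examples are the pairs of accounts that may write to each other, or the routes that are open. Given $\G$ and covariates $Z_{ij}\in\R^p$, the weights are independent and
\begin{equation}\label{model}
a_{ij}\sim\mathrm{Poisson}(\lambda_{ij}),\qquad \lambda_{ij}=\exp(\alpha_i+\beta_j+Z_{ij}^\top\gamma),\qquad (i,j)\in\G .
\end{equation}
The density parameter is absorbed in $\theta=(\alpha,\beta)\in\R^{2n}$. \cite{XW} expose every pair. We expose a pair with probability of order $D/n$.

Under the assumptions of Section \ref{sec:main}, we show that conditioning on the degrees gives normal and efficient inference at all but countably many $D$ above an explicit threshold. The main step is to prove that the conditional mean of the sufficient statistic is close, in variance, to a sum of local functions of the degrees. This one fact yields both the limit law and a least favourable distribution for $\theta$.

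Several ingredients come from other areas. The threshold is analogous to the Bhattacharyya threshold for planted matchings, predicted by \cite{SSZ} and proved by \cite{DWXY}. That work concerns recovery of the matching. We use the monomer--dimer recursion of \cite{HL} and \cite{Godsil}, the interpolation method of \cite{Barvinok}, and a comparison of derivatives in the spirit of \cite{AG}. Approximating a conditional score by polynomials in the sufficient statistic goes back to \cite{WL}.

Section \ref{sec:est} defines the estimator and the test. Section \ref{sec:main} states the theorems, Section \ref{sec:ex} gives an example, and Section \ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\section{Conditional Maximum Likelihood Estimation}\label{sec:est}

Let $d\in\mathbb N^{2n}$ list the out-degrees $\sum_ja_{ij}$ and the in-degrees $\sum_ia_{ij}$, and let $T=\sum_{(i,j)\in\G}Z_{ij}a_{ij}$. The law of $a$ given $d$ is free of $\theta$. Up to a constant its log-likelihood is
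\[
\ell_c(\gamma)=\gamma^\top T-\log\sum_{a':\,d(a')=d}\frac{e^{\gamma^\top T(a')}}{\prod a'_{ij}!}.
\]
It is concave, with gradient $T-E_\gamma(T\mid d)$ and Hessian $-\Cov_\gamma(T\mid d)$. The conditional MLE $\widehat\gamma$ is its maximizer. The sum is a multiple of the permanent of a nonnegative matrix, so it can be approximated in randomized polynomial time [\cite{JSV}].

For $t\ne0$, the \emph{conditional test} of $\gamma=\gamma^*$ rejects when $t^\top T$ exceeds the upper $\alpha_0$-quantile of its null law given $d$, with randomization at the quantile. Its size is exactly $\alpha_0$ for every $\G$, $Z$ and $\theta$.

\section{Theoretical Properties}\label{sec:main}

\begin{assumption}\label{A1}
The nodes have i.i.d.\ types $X_1,\dots,X_n$. Given the types, all exposure indicators and covariates are independent, $(i,j)$ is exposed with probability $D\kappa(X_i,X_j)/n$, and $Z_{ij}$ has law $\nu_{X_i,X_j}$. The function $\kappa$ is bounded away from $0$ and $\infty$, the covariates are bounded, and $p$ is fixed. The reference parameters are $\gamma^*$ and $\theta^*=((\alpha(X_i))_i,(\beta(X_j))_j)$, where $\alpha(\cdot)$ and $\beta(\cdot)$ are bounded.
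\end{assumption}

\begin{assumption}\label{A2}
The covariance matrix of $Z_{13}-Z_{23}-Z_{14}+Z_{24}$ is nonsingular.
\end{assumption}

Types need not be observed, and they may create arbitrary correlation among node parameters, covariates and exposure. The case $Z_{ij}=g(X_i,X_j)$ is included. Assumption \ref{A2} says that no combination of the covariates is a sender effect plus a receiver effect.

\emph{Notations}. The \emph{design} consists of the types, $\G$ and the covariates of exposed pairs. The symbols $P,E,\Var,\Cov$ are conditional on the design, whereas $\P$ and $\E$ average over it as well. A parameter sequence $(\theta^*+\vartheta_n,\gamma_n)$ is \emph{admissible} if $\vartheta_n$ and $\gamma_n$ are nonrandom, $\|\vartheta_n\|_\infty\to0$ and $\gamma_n\to\gamma^*$. We write $\Phi$ for the standard normal distribution function.

\subsection{The information and its threshold}

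Let $p_\lambda$ be the Poisson mass function and put
\[
B(\lambda)=\sum_{k\ge0}\sqrt{p_\lambda(k)p_\lambda(k+1)}=\lambda^{-1/2}\sum_{k\ge0}\sqrt k\,p_\lambda(k).
\]
Define $1/D_c$ as the norm, on $L^2$ of the type distribution, of the integral operator with kernel
\[
\kappa(x,y)\int B\big(e^{\alpha(x)+\beta(y)+z^\top\gamma^*}\big)\,\nu_{x,y}(dz).
\]
Let $\zeta$ have $2n$ independent Poisson$(\tau)$ coordinates, independent of everything else, and set
\begin{equation}\label{info}
I(D)=\lim_{\tau\downarrow0}\lim_{n\to\infty}n^{-1}\E\Cov(T\mid d+\zeta).
\end{equation}
Call $D$ \emph{regular} if $D>D_c$ and $I$ is continuous at $D$.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold.
\begin{enumerate}
\item[(a)] The limits in \eqref{info} exist and are the same for all admissible sequences. The matrix $I(D)$ is nondecreasing in $D$, so all but countably many $D>D_c$ are regular.
\item[(b)] $I(D)=0$ for $D<D_c$. Under Assumption \ref{A2}, $I(D)$ is positive definite for $D>D_c$.
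\item[(c)] If $D$ is regular, then $n^{-1}\E\Cov(T\mid d)\to I(D)$ along every admissible sequence.
\end{enumerate}
\end{theorem}

\subsection{Asymptotic normality of $\widehat\gamma$}

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold and let $D$ be regular. Along every admissible sequence, $\widehat\gamma$ exists and is unique with probability tending to one, and
\[
\sqrt n(\widehat\gamma-\gamma_n)\xrightarrow{d}N(0,I(D)^{-1}),\qquad 2\{\ell_c(\widehat\gamma)-\ell_c(\gamma_n)\}\xrightarrow{d}\chi^2_p .
\]
Moreover $-n^{-1}\nabla^2\ell_c(\widehat\gamma)\to I(D)$ in probability.
\end{theorem}

Thus no bias correction is needed, and the usual standard errors are valid.

\subsection{Efficiency}

Fix $\alpha_0\in(0,1)$. Tests $\varphi_n$ of $\gamma=\gamma^*$, which may use the whole design, are \emph{valid} if for some $\eta>0$
\[
\limsup_{n\to\infty}\ \E\sup_{\|\theta-\theta^*\|_\infty\le\eta}E_{\theta,\gamma^*}\varphi_n\le\alpha_0 .
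\]
Their \emph{guaranteed local power} at $t\in\R^p$ is
\[
\Pi(\varphi,t)=\inf_{\|\vartheta_n\|_\infty\to0}\ \limsup_{n\to\infty}\ \E\,E_{\theta^*+\vartheta_n,\,\gamma^*+t/\sqrt n}\,\varphi_n ,
\]
where the infimum is over nonrandom sequences.

\begin{theorem}\label{T3}
Let Assumption \ref{A1} hold and $t\ne0$. For every $D>0$, all valid tests satisfy
\[
\Pi(\varphi,t)\le\Phi\Big(\Phi^{-1}(\alpha_0)+\sqrt{t^\top I(D)t}\Big).
\]
If Assumption \ref{A2} holds and $D$ is regular, the power of the conditional test converges to this bound for every nonrandom $\vartheta_n$ with $\|\vartheta_n\|_\infty\to0$.
\end{theorem}

\begin{remark}
The competitors need only be asymptotically valid, on an arbitrarily small neighbourhood of a known $\theta^*$. The classical optimality of conditional tests among exactly similar tests does not cover them.
\end{remark}

\cite{XW} motivated their model by the information lost when weights are discarded. In the present regime the loss is total.

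\begin{theorem}\label{T4}
Let Assumption \ref{A1} hold. For every $D>0$ and $t$, valid tests that use only the design and the indicators $1\{a_{ij}>0\}$ satisfy $\Pi(\varphi,t)\le\alpha_0$.
\end{theorem}

\begin{remark}
An estimator that is $\sqrt n$-consistent uniformly on a neighbourhood of $(\theta^*,\gamma^*)$, given the design, yields a valid test with power near one for large $t$. Hence no such estimator exists when $D<D_c$, and none can be built from the indicators at any $D$.
\end{remark}

\section{An Example}\label{sec:ex}

Take one type, $\kappa=1$, $\gamma^*=0$ and a common mean $\lambda$. Then $D_c=1/B(\lambda)$, which is about $10.03$, $3.26$ and $1.29$ for $\lambda=0.01$, $0.1$ and $1$. The profile Fisher information of the full likelihood governs the dense theory. Its expectation here is $\lambda$ times the covariance matrix of $Z_{12}$ times the expected cycle rank of the sender--receiver graph. That rank is at least $|\G|-2n$. So for $\lambda=0.01$ and $2<D<10$ the Fisher information is of order $n$, although uniform $\sqrt n$-consistency is impossible.

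\section{Discussion}\label{sec:disc}

We expect every $D>D_c$ to be regular, but we have not proved it. We also do not determine $I(D_c)$. The size of the conditional test is exact for all $\theta$. The limit law, however, is proved only for node parameters that are related to the graph through the types. Unobserved exposure, overdispersion and reciprocity are outside the model.

\section{Appendix: Proofs for theorems}

We regard $\G$ as a bipartite graph on $n$ senders and $n$ receivers. The \emph{valence} of a vertex $v$ is its number of neighbours, and $1_v$ is the unit vector at $v$. Fix $t\in\R^p$ and put $z_e=t^\top Z_e$ and $S=t^\top T$. Constants $c,C>0$ do not depend on $n$. We have $\E(S-ES)^4\le Cn^2$.

Let $\mathsf B$ be the $n\times n$ matrix with entries $\E[1\{(i,j)\in\G\}B(\lambda_{ij})\mid\text{types}]$. The law of large numbers, applied to traces of powers of $\mathsf B\mathsf B^\top$, gives
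\begin{equation}\label{norm}
\|\mathsf B\|_2\to D/D_c\quad\text{in probability.}
\end{equation}

\emph{Noisy degrees.} Attach $k$ \emph{ports} to independent uniform senders $u_1,\dots,u_k$, and count these locations as part of the design. With independent fair coins $\xi_w\in\{0,1\}$ and $\zeta$ as in \eqref{info}, put
\[
Y=d+\sum_{w\le k}\xi_w1_{u_w}+\zeta,\qquad V_D(k,\tau)=\E\Var(S\mid Y).
\]
Write $P(y)=P(Y=y)$ and $G(y)=E(S\mid Y=y)$. Let $\bar V_D(\epsilon,\tau)$ be the average of $V_D(k,\tau)$ over $k\sim\mathrm{Poisson}(\epsilon n)$. Revealing an added noise variable, or the count on an added edge, restores the earlier conditional variance. Hence the mean conditional variance does not decrease when noise or an edge is added. In particular $V_D(k,\tau)\le Cn$ is nondecreasing in $k$, $\tau$ and $D$.

\emph{Matchings.} Let $\tau>0$. Given $Y$, form a graph $H$ with $Y_v$ \emph{stubs} at each vertex $v$ and one node for each port. Join the stubs at the two ends of $e\in\G$ with weight $K=\lambda_e/\tau^2$. Join port $w$ to the stubs of $u_w$ with weight $K=1/\tau$. Draw a matching $M$ with probability proportional to $\prod_MK$, and let $\mathcal Z(H)$ be the normalizing sum.

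A matching determines $(a,\xi,\zeta)$, with $\zeta_v$ the number of unmatched stubs at $v$. Each triple arises from $\prod_v(Y_v!/\zeta_v!)/\prod_ea_e!$ matchings. Hence the triple has its conditional law given $Y$, and
\begin{equation}\label{weight}
P(Y,M)=e^{-\sum\lambda_e-2n\tau}\,2^{-k}\,\tau^{\sum\zeta_v}\prod_e\lambda_e^{a_e}\Big/\prod_vY_v! .
\end{equation}

Let $M'$ be a second draw given $Y$. The components $\pi$ of $M\triangle M'$ are alternating paths and cycles. Let $|\pi|$ be the length, and let $z(\pi)$ be the sum of $z_e$ over $\pi\cap M$ minus that over $\pi\cap M'$, with $z=0$ on port edges. Exchanging $M$ and $M'$ on one component preserves their law and changes the sign of $z(\pi)$. We call this a \emph{flip}. It follows that
\begin{equation}\label{loops}
2V_D(k,\tau)=\E\sum_\pi z(\pi)^2 .
\end{equation}

\emph{Local statistics.} Fix $A$ and $r$. A vertex is \emph{tame} if it and its neighbours have valence at most $A$. A \emph{local statistic} is a sum $F(d)=\sum_{v\text{ tame}}F_v$ of uniformly bounded terms of the following kind. The term $F_v$ is a function of the degrees at the vertices joined to $v$ by tame paths of length at most $r$. This function is determined, by a rule not depending on $n$, from the design within distance $r+2$ of $v$.

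Each $a_e$ and each $\theta_v$ affects boundedly many terms. By the law of large numbers for neighbourhoods, $n^{-1}\Var(S-F)$ and $n^{-1}\Cov(S-F,T)$ converge in $L^1$ to constants. These constants are the same for all admissible sequences.

\subsection{Proof of Theorem \ref{T1}}

We need four lemmas, which are proved in the next subsections. Each holds along any admissible sequence.

\begin{lemma}\label{L1}
Let $0<\tau\le1$.
(a) The limit $v_D(\tau)=\lim_nV_D(0,\tau)/n$ exists and does not depend on the sequence.
(b) For each $\delta>0$ there is a local statistic $F$ with $\lim_n n^{-1}\E\Var(S-F)\le v_D(\tau)+\delta$.
(c) If $D<D_c$, then $v_D(\tau)\le C\tau$ with $C$ independent of $\tau$.
\end{lemma}

\begin{lemma}\label{L2}
For each $\epsilon>0$, $\ \lim_{\tau\downarrow0}\limsup_n n^{-1}\{\bar V_D(\epsilon,\tau)-\bar V_D(\epsilon,0)\}=0$.
\end{lemma}

In the next two lemmas $D_c<D_1<D_2$. For senders $u,v$, in the system without noise, put
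\[
q_{uv}=\min\{1,\,P(d+1_u-1_v)/P(d)\},\qquad \bar q=n^{-2}\sum_{u,v}q_{uv}.
\]

\begin{lemma}\label{L3}
Uniformly in $D\in[D_1,D_2]$, $1/\bar q$ is bounded in probability. Moreover, with probability tending to one, $\E(q_{uv}\mid\text{types})\ge c$ for all $u,v$.
\end{lemma}

\begin{lemma}\label{L4}
(a) Under Assumption \ref{A2}, $\liminf_nV_{D_2}(0,0)/n>0$ if $t\neq0$.
(b) We have
\[
\lim_{\epsilon\downarrow0}\limsup_n\frac1n\int_{D_1}^{D_2}\{\bar V_D(\epsilon,0)-V_D(0,0)\}\,dD=0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
Part (a) follows from Lemma \ref{L1}(a), monotonicity and polarization. Monotonicity also gives $\limsup_n V_D(0,0)/n\le t^\top I(D)t$. So (b) follows from Lemmas \ref{L1}(c) and \ref{L4}(a).

Since $V_D(0,\tau)\le\bar V_D(\epsilon,\tau)$, Lemma \ref{L2} gives $t^\top I(D)t\le\liminf_n\bar V_D(\epsilon,0)/n$ for all $D$ and $\epsilon$. By Fatou's lemma and Lemma \ref{L4}(b),
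\[
\int_{D_1}^{D_2}t^\top I(D)t\,dD\le\liminf_n\frac1n\int_{D_1}^{D_2}V_D(0,0)\,dD .
\]
Both integrands are monotone, so $t^\top I(D_1)t\le\liminf_nV_{D_2}(0,0)/n$. Letting $D_1$ increase to a regular $D_2$ proves (c).
\end{proof}

\subsection{Proof of Lemma \ref{L1}}

Constants may depend on $\tau$, except in the last display of part (c). For a stub $x$ let $R(H,x)=\mathcal Z(H-x)/\mathcal Z(H)$, the probability that $x$ is unmatched. Then
\begin{equation}\label{rec}
R(H,x)^{-1}=1+\sum_{y\sim x}K_{xy}R(H-x,y).
\end{equation}
Multiply the weights by $e^{hz_e}$ and let $\partial$ be the derivative at $h=0$. Then $G=\partial\log\mathcal Z$, so the increment of $G$ due to the stub $x$ is $-\partial\log R(H,x)$. By \eqref{rec},
\[
\partial\log R(H,x)=-\sum_{y\sim x}K_{xy}R(H,x)R(H-x,y)\,\{z_{xy}+\partial\log R(H-x,y)\}.
\]
The coefficients sum to $1-R(H,x)$. The increment is therefore the mean alternating sum of $z$ along a self-avoiding walk. At a stub with $m$ neighbours, this walk is killed with probability at least $1/(1+Cm)$.

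For $b>0$ put
\[
\Gamma_v=\max_w\Big\{1+Y_w+\sum_{w'\sim w}Y_{w'}-b\,\mathrm{dist}(v,w)\Big\}.
\]
The sum $Y_w+\sum_{w'\sim w}Y_{w'}$ has bounded exponential moments of all orders, even given that a specified path is exposed. The expected number of paths of length $r$ from $v$ is at most $C^r$. A union bound shows that all moments of $\Gamma_v$ are bounded. For small $b$, a walk from $v$ survives $r$ steps with probability at most
\begin{equation}\label{surv}
\prod_{s<r}\Big(1-\frac1{C(\Gamma_v+bs)}\Big)\le(1+br/\Gamma_v)^{-10}.
\end{equation}
This also holds after adding two stubs or deleting any number of them. Increments of $G$ at $v$ are thus at most $C\Gamma_v$.

Now unfold \eqref{rec} $r$ times. The gradient of $\log R(H,x)$ with respect to the logarithms at depth $r$ has $\ell_1$-norm at most \eqref{surv}. Those logarithms are $O(\log(2+\Gamma_v+r))$. So restricting $H$ to the ball of radius $r$ around $v$ changes $R(H,x)$ by an amount that tends to zero as $r\to\infty$, uniformly for bounded $\Gamma_v$. The same holds for the first steps of the walk and, by \eqref{surv}, for the increments of $G$. These errors therefore tend to zero in every $L^q$, uniformly in $n$.

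(a) For $e=(i,j)$ we have $E(a_e\mid Y)=Y_iY_jK_e\,\mathcal Z(H-x-y)/\mathcal Z(H)$, where $x,y$ are stubs at $i,j$. Differentiating gives
\[
\Var(S\mid Y)=\sum_{e=(i,j)}z_eE(a_e\mid Y)\{z_e+G(Y-1_i-1_j)-G(Y)\}.
\]
Each term is approximated in $L^2$ by its version on a ball, which is continuous in the parameters. The law of the marked ball converges in total variation. This proves (a).

(b) We may work at $(\theta^*,\gamma^*)$. The Poincar\'e inequality for independent Poisson variables states that
\begin{equation}\label{poinc}
\Var f(Y)\le\sum_{(i,j)\in\G}\lambda_{ij}E\{f(Y+1_i+1_j)-f(Y)\}^2+\tau\sum_vE\{f(Y+1_v)-f(Y)\}^2 .
\end{equation}
Let $\bar Y_v=\min(Y_v,A)$ at tame vertices and $\bar Y_v=0$ elsewhere. The increments of $G(Y)-G(\bar Y)$ tend to zero in $L^2$ as $A\to\infty$. By \eqref{poinc}, its mean variance is at most $\iota n$, for any given $\iota>0$, once $A$ is large. In the stub graph of $\bar Y$, each stub has at most $A^2$ neighbours.

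Give that graph the complex weights $K'=sKe^{hz}$, where $(s,h)$ is within $\iota_1$ of a point $(s_0,0)$ with $0\le s_0\le1$. Let $R'$ and $R$ be the ratios at $(s,h)$ and $(s_0,0)$. We claim that $|\log(R'/R)|\le\iota_2$ for all subgraphs, provided $\iota_1\ll\iota_2\ll1$ in terms of $A$. Indeed, by induction and \eqref{rec},
\[
|R/R'-1|\le(1-R)(e^{\iota_2}-1)+C_A\iota_1,
\]
and $R\ge c_A$. By Cauchy's estimate in $h$, the increments of $G_s=\partial\log\mathcal Z$ are analytic and uniformly bounded on a fixed simply connected neighbourhood of $[0,1]$.

Map the unit disc conformally onto this neighbourhood, fixing $0$, and truncate the resulting power series. This gives numbers $b_0,\dots,b_r$ such that $|f(1)-\sum_lb_lf^{(l)}(0)|\le\iota'\sup|f|$ for every bounded analytic $f$, where $\iota'$ is as small as we wish. Let $\tilde F=\sum_lb_l\,\partial_s^lG_s(\bar Y)|_{s=0}$. By \eqref{poinc}, $\E\Var(G(\bar Y)-\tilde F)\le\iota n$ for small $\iota'$.

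Since $\log\mathcal Z$ is additive over components, its coefficient of $s^l$ is a sum over connected sets of at most $l$ edges. Hence $F=E(\tilde F\mid a)$ is a local statistic, and
\[
\E\Var(S-F)\le\E\Var(S-\tilde F)=V_D(0,\tau)+\E\Var(G(Y)-\tilde F)\le V_D(0,\tau)+4\iota n .
\]

(c) Explore the component of a stub by revealing partners alternately in $M$ and $M'$. The bound \eqref{surv} applies to this exploration. So components longer than $r$ contribute an arbitrarily small multiple of $n$ to \eqref{loops} when $r$ is large. Shorter components that lie near a short cycle of $\G$ contribute $o(n)$.

Every other component projects onto a tree in $\G$. If $z(\pi)\neq0$, its flip changes $a$ by alternating signs along a simple path $\omega$ of $\G$, and changes $\zeta$ by one at each end of $\omega$. In particular $|z(\pi)|\le C|\omega|$.

Fix $\omega$, the signs and an end $u$. Let $(a',\zeta')$ be the image of $(a,\zeta)$. The expected number of such components, on the event that $M$ induces $(a,\zeta)$, is at most $Y_uP(a,\zeta)$. By flip symmetry it is also at most $Y_uP(a',\zeta')$. Summing the geometric mean of these bounds over $(a,\zeta)$ gives at most
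\[
C(1+\text{valence of }u)\,B(\tau)^2\prod_{e\in\omega}B(\lambda_e),
\]
and $B(\tau)^2\le\tau$. By \eqref{norm}, $\|\mathsf B\|_2\le\rho$ with probability tending to one, for some $\rho<1$. The exceptional types contribute $o(n)$. Therefore
\[
V_D(0,\tau)\le C\tau n\sum_ll^2\rho^l+o(n).\qquad\qed
\]

\subsection{Proof of Lemma \ref{L2}}

Let $G_0=E(S\mid Y-\zeta)$ and $\Delta=\bar V_D(\epsilon,\tau)-\bar V_D(\epsilon,0)$. Then $\Delta=\E\Var(G_0\mid Y)=\E\Cov(G_0,S\mid Y)$. Let $\mathcal P$ be the set of components that end at a stub. Flipping any other component leaves $\zeta$ unchanged in both matchings. Hence
\[
2\Delta=\E\Big[\{G_0(M)-G_0(M')\}\sum_{\pi\in\mathcal P}z(\pi)\Big],
\]
and the Cauchy--Schwarz inequality gives $2\Delta\le\E\sum_{\pi\in\mathcal P}z(\pi)^2$. Since $\E|\mathcal P|\le4n\tau$, it suffices to prove
\begin{equation}\label{UI}
\lim_{l\to\infty}\limsup_{\tau\downarrow0}\limsup_n\frac1n\E\sum_{\text{paths }\pi}z(\pi)^21\{|\pi|>l\}=0 .
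\end{equation}

\emph{Step 1: cutting a path.} For a sender $v$ with $k_v$ ports, put
\[
r_v^\pm=P(Y\pm1_v)/P(Y),\qquad\Lambda_v=(1+k_v)(1+Y_v)^2(2+r_v^++r_v^-).
\]
Let $x$ be a stub at $v$ that is interior to a path $\pi$. Add a stub $x'$ and two ports $w,w'$ at $v$. In $M$, match $x'$ to $w$. In $M'$, give the partner of $x$ to $x'$ and match $x$ to $w'$. This cuts $\pi$ into paths $\pi_w,\pi_{w'}$ that end at the new ports, with $z(\pi_w)+z(\pi_{w'})=z(\pi)$.

The operation is injective in $(Y,M,M',x)$. By \eqref{weight}, it multiplies the probability $P(Y,M)P(Y,M')/P(Y)$ by $(1+k_v)/(4\Lambda_v)$. The $k_v$ are independent Poisson$(\epsilon)$ variables, so $\E[k_v(k_v-1)f(k_v)]=\epsilon^2\E f(k_v+2)$. Let $m(\pi)$ be the sum of $1/\Lambda_v$ over the interior sender stubs of $\pi$. We obtain
\[
\frac{\epsilon^2}4\E\sum_{\text{paths}}z(\pi)^2m(\pi)\le\E\sum_v\sum_{w\ne w'\text{ at }v}\frac{\{z(\pi_w)+z(\pi_{w'})\}^2}{k_v-1}\le8\,\E\sum_\pi z(\pi)^2\le Cn .
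\]
So the paths with $m(\pi)>K_1$ contribute at most $C/(\epsilon^2K_1)$ to \eqref{UI}.

Suppose that $m(\pi)\le K_1$ and $|\pi|>l\ge4K_1K_2+4$. Then at least $|\pi|/4$ interior sender stubs of $\pi$ have $\Lambda_v>K_2$. By the Cauchy--Schwarz inequality, $|\pi|^2/16$ is at most $K_1$ times the sum of $\Lambda_v$ over those stubs. Let $\mathcal L_v$ be the event that a path longer than $l$ meets a stub of $v$. It remains to make
\[
\E[Y_v\Lambda_v1\{\Lambda_v>K_2\}1_{\mathcal L_v}]
\]
arbitrarily small, by taking $K_2$ and $l$ large and then $\tau$ small.

Multiplication by $r_v^\pm$ merely shifts the law of $Y$ by one unit. So large values of $Y_v$ and $k_v$ contribute negligibly. When $Y_v$ and $k_v$ are bounded, a large $\Lambda_v$ is comparable to $\max(r_v^+,r_v^-)$. It is therefore enough to show, for $Y^\circ=Y\pm1_v$, that
\begin{equation}\label{tilt}
\E\big[1\{0<P(Y^\circ)<P(Y)/K_3\}\,P(\mathcal L_v\mid Y^\circ)\big]
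\end{equation}
is small for large $K_3,l$ and small $\tau$. Here $P(\cdot\mid Y^\circ)$ refers to two matchings of the stub graph of $Y^\circ$.

\emph{Step 2: moving one unit.} Let $(a,\xi,\zeta)$ generate $Y$. If $Y^\circ=Y+1_v$, explore from $v$ by leaving senders along all edges and receivers along edges with $a_e>0$. Call a port \emph{usable} if $\xi_w=0$. If $Y^\circ=Y-1_v$, leave senders along edges with $a_e>0$ and receivers along all edges, and call a port usable if $\xi_w=1$.

The exploration is independent of the ports. If it reaches more than $r$ senders, it finds a usable port within $2r$ steps, except with probability $e^{-\epsilon r/2}$. Take $r$ large. Outside a further event of small probability, the ball of radius $2r+1$ has $\zeta=0$, and its numbers of vertices, edges and ports and its total count are bounded by a constant. Two events remain.

On the first, $\mathcal E_1$, a usable port is reached within $2r$ steps. Changing $a$ by alternating signs along the route, and switching that coin, turns $Y$ into $Y^\circ$. This map is boundedly many to one and changes probabilities by a bounded factor. So $P(y^\circ)\ge cP(Y=y,\mathcal E_1)$, and $\mathcal E_1$ contributes at most $1/(cK_3)$ to \eqref{tilt}.

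On the second, $\mathcal E_2$, the exploration stops with a set $U$ of at most $r$ senders, a set $U'$ of receivers, and no usable port. The totals of $d$ over $U$ and over $U'$ are equal.
\begin{itemize}
\item If $Y^\circ=Y+1_v$, the stubs of $U$ outnumber by one all their possible partners, namely the stubs of $U'$ and the ports at $U$.
\item If $Y^\circ=Y-1_v$, the stubs of $U'$ outnumber by one all their possible partners, namely the stubs of $U$.
\end{itemize}
In either case, a matching with at most one unmatched stub in the ball matches no stub of $U\cup U'$ to the outside. For large $l$, the event $\mathcal L_v$ therefore forces $M$ or $M'$ to have two unmatched stubs in the ball.

Also $P(y^\circ)\ge c\tau P(Y=y,\mathcal E_2)$ whenever $y^\circ\ge0$. To see this in the first case, set $\zeta_v=1$. In the second, remove a unit from an edge $(v,j)$ and set $\zeta_j=1$. So $\mathcal E_2$ contributes at most $2(c\tau)^{-1}$ times the probability that $\zeta$ has total at least two on a ball of bounded size. This is $O(\tau)$, which proves \eqref{UI}. \qed

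\subsection{Proof of Lemma \ref{L3}}

Condition on the types, and write $p_e=p_{\lambda_e}$. By \eqref{norm}, there are $k_*$ and $\epsilon_0>0$ with the following property, with probability tending to one. When the series for $B$ is truncated to $k<k_*$, the matrix $\mathsf B$ has norm $\rho\ge e^{3\epsilon_0}$. Let $f$ denote its positive left singular vector on senders and right singular vector on receivers, each of unit length. The off-diagonal entries of the matrix are of order $1/n$, so all $f_v$ are of order $n^{-1/2}$.

\emph{A weight on paths.} A \emph{step} goes from $v$ to $v'$ along $e$ and carries a mark $k<k_*$. Put $(k^0,k^1)=(k,k+1)$ if $v$ is a sender, and $(k^0,k^1)=(k+1,k)$ otherwise. Define
\[
\phi=\frac{f_{v'}}{\rho f_v}\sqrt{p_e(k)p_e(k+1)},\qquad\psi=\log\frac{p_e(k^1)}{p_e(k^0)} .
\]
Multiplying $\phi$ by the exposure probability and the law of $Z_e$ gives the transition kernel of a reversible Markov chain. Its one-step probabilities are at most $C/n$, and its two-step probabilities between senders are at least $c/n$.

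The bounded variable $\psi$ changes sign under reversal, so its stationary mean is zero. Call a block of $2m$ steps from a sender $v$ \emph{good} if $|\sum\psi|\le4m\epsilon_0$. By uniform mixing, we can fix $m$ so that this has probability $g_v\ge1/2$ for all $v$, and $2\le e^{2m\epsilon_0}$.

Consider marked paths $\omega$ made of $\lceil\log^2n\rceil$ good blocks followed by one arbitrary block. Let $L$ be their length. Give $\omega$ the weight $w(\omega)=\prod\phi/\prod g_v$, with one factor $g_v$ for each of the first $\lceil\log^2n\rceil$ blocks. This corresponds to the chain conditioned, block by block, to be good. Since $\phi/p_e(k^\sigma)=e^{\pm\psi/2}f_{v'}/(\rho f_v)$ for $\sigma=0,1$, any $s$ consecutive steps satisfy
\begin{equation}\label{seg}
\prod\{\phi/p_e(k^\sigma)\}\prod g_v^{-1}\le Ce^{-\epsilon_0s},
\end{equation}
where the second product is over the conditioned blocks contained in these steps. For $u\ne v$ put
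\[
N^\sigma_{uv}=n\sum_{\omega}w(\omega)\prod_{e\in\omega}\frac{1\{a_e=k_e^\sigma\}}{p_e(k_e^\sigma)},
\]
where the sum is over self-avoiding marked paths in $\G$ from $u$ to $v$.

\emph{Moments.} The conditioned chain ends at $v$ with probability of order $1/n$. It does so and repeats a vertex with probability $O(L^2/n^2)$. Hence $c\le\E N^\sigma_{uv}\le C$, and the average of these means tends to one.

In $\E N^\sigma_{uv}N^\sigma_{u'v'}$, pairs of edge-disjoint paths contribute at most the product of the means. Now fix the first path $\omega$, with its covariates and counts. Suppose that the second path shares $j\ge1$ maximal segments with it. A segment is specified by its length and by at most $CL^2$ choices of positions and direction. Its marks are then determined, and its contribution is bounded by \eqref{seg}.

Each nonempty gap before, between or after the segments must end at a prescribed vertex, and so contributes at most $C/n$. To see this, remove the conditioning from the blocks that contain its first and last steps, at a cost of at most $4$. Then sum over the gap as a Markov chain.

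If neither $u'$ nor $v'$ lies on $\omega$, there are $j+1$ gaps, and the total is at most
\[
n\sum_{j\ge1}(C/n)^{j+1}(CL^2)^j=O(L^2/n).
\]
An empty first or last gap removes a factor $C/n$, but it also fixes the positions of the adjacent segment. Such terms total $O(1)$, including the term $O(ne^{-\epsilon_0L})$ for complete overlap. They occur for a fraction $O(L/n)$ of the pairs $(u',v')$. Therefore
\[
\E(N^\sigma_{uv})^2\le C,\qquad n^{-2}\sum_{u\ne v}N^0_{uv}\to1\quad\text{in }L^2 .
\]

\emph{Conclusion.} Replacing $k^0$ by $k^1$ along $\omega$ changes $d$ to $d'=d+1_u-1_v$. Let $n_0$ be $E(N^0_{uv}\mid d)$, and let $n_1$ be the conditional mean of $N^1_{uv}$ evaluated at $d'$. Then $P(d)n_0=P(d')n_1$. Consequently, for any $K$,
\[
q_{uv}\ge K^{-1}n_01\{n_0\le K,\ n_1\le K\},\qquad\E\big[n_01\{\max(n_0,n_1)>K\}\big]\le C/K .
\]
Both assertions follow by taking $K$ large. \qed

\subsection{Proof of Lemma \ref{L4}}

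Here $\tau=0$. In the system with $k$ ports, put
\[
m_{uv}(y)=\min\{P(y-1_u),P(y-1_v)\},\qquad g_{uv}(y)=G(y-1_u)-G(y-1_v),
\]
and let $\mathcal D_k=n^{-2}\,\E\sum_{u,v}\sum_ym_{uv}(y)g_{uv}(y)^2$, where $u,v$ range over senders.

\emph{Step 1: the value of an edge.} The derivative $\partial_DV_D(k,0)$ is a weighted sum, over all pairs, of the nonnegative gain in mean conditional variance from exposing that pair. Keep only the pairs $(u,j)$ for which the receiver $j$ has exactly one other neighbour $v$.

Before $(u,j)$ is added, $a_{vj}=Y_j$ is known, so the variance is the same as if $j$ were isolated. Afterwards, on $\{Y_j=1\}$, the unit may come from $u$ or from $v$. The variance between these two possibilities gives
\begin{equation}\label{russo}
\partial_DV_D(k,0)\ge\frac c{n^2}\,\E\sum_{j\text{ isolated}}\ \sum_{u,v\ne j}\ \sum_ym_{uv}(y)\{z_{uj}-z_{vj}+g_{uv}(y)\}^2 ,
\end{equation}
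where $z_{uj},z_{vj}$ are fresh draws given the types.

Given the types, receivers are isolated independently, each with probability at least $c$. So there are at least $cn$ isolated receivers, except with exponentially small probability. Also $\sum_ym_{uv}\le1$ and $\sum_ym_{uv}g_{uv}^2\le4\Var S$. Thus $n\mathcal D_k\le C\{\partial_DV_D(k,0)+n\}$. Since $V_D\le Cn$,
\begin{equation}\label{energy}
\int_{D_1}^{D_2}\mathcal D_k\,dD\le C\qquad\text{for all }k .
\end{equation}

For (a), take $k=0$, so that $\sum_ym_{uv}=Eq_{uv}$. Let $s^2(x,x')$ be the variance of $z_{13}-z_{23}$ given $X_1=x$ and $X_2=x'$. Its mean is positive by Assumption \ref{A2}. The number $g_{uv}(y)$ does not depend on $j$. By the law of large numbers, the squares in \eqref{russo}, averaged over the fresh draws and summed over isolated $j$, total at least $n\{cs^2(X_u,X_v)-o_p(1)\}$. Lemma \ref{L3} now gives $\partial_DV_D(0,0)\ge cn$ on $[D_1,D_2]$. This proves (a).

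\emph{Step 2: negative dependence.} The sum $\sum\xi_w$ is determined by $Y$. Given $Y$, the generating polynomial of $(1-\xi_w)_w$, in variables $y_w$, is proportional to the coefficient of $\prod_ix_i^{Y_i}$ in
\[
\prod_{j}\Big(\sum_{i:(i,j)\in\G}\lambda_{ij}x_i\Big)^{Y_j}\prod_w(x_{u_w}+y_w).
\]
This product is real stable, and differentiation and specialization at zero preserve stability. So $\xi$ given $Y$ is a homogeneous strongly Rayleigh vector. In particular its coordinates are negatively correlated [\cite{BBL}].

For such a law with $r$ ones, the down-up walk has spectral gap at least $1/r$ [\cite{ALOV}]. This implies that the variance of any function of $\xi$ is at most the sum, over pairs of coordinates, of its mean conditional variance given the other coordinates. Applying this to $E(S\mid d)$ gives
\begin{equation}\label{first}
V_D(k_0,0)-V_D(0,0)\le k_0^2\,\mathcal D_0 .
\end{equation}

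\emph{Step 3: the value of a port.} In this step moments are conditional on $Y$, unless written with $\E$. Put
\[
\tilde S=S-G(Y),\quad\mu_w=E\xi_w,\quad\tilde\xi_w=\xi_w-\mu_w,\quad c_w=\mu_w(1-\mu_w),\quad j_w=E\tilde S\tilde\xi_w .
\]
Ports with $c_w=0$ are omitted. Revealing $\xi_k$ shows that $V_D(k,0)-V_D(k-1,0)=\E(j_k^2/c_k)$.

The covariance matrix $(\sigma_{ww'})$ of $\xi$ has zero row sums and nonpositive off-diagonal entries. It is therefore at most $2\,\mathrm{diag}(c_w)$. Hence, for any $W$,
\begin{equation}\label{bessel}
\sum_w\Cov(W,\xi_w)^2/c_w\le2\Var W .
\end{equation}

For $w\neq w'$, let $p_{10},p_{01}$ be the probabilities that $(\xi_w,\xi_{w'})$ equals $(1,0)$ and $(0,1)$. Let $\delta$ be the mean of $S$ given the first event minus its mean given the second. Put
\[
N_{ww'}=p_{10}p_{01}\delta,\qquad e_{ww'}=p_{10}p_{01}\delta^2/(p_{10}+p_{01}),\qquad N_{ww}=0 .
\]
Then $N_{ww'}^2\le c_we_{ww'}$ and $\E e_{ww'}\le\mathcal D_{k-2}$. Expanding the two indicators gives, also for $w=w'$,
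\[
N_{ww'}=(c_{w'}-\sigma_{ww'})j_w-(c_w-\sigma_{ww'})j_{w'}+(\mu_w-\mu_{w'})E\tilde S\tilde\xi_w\tilde\xi_{w'} .
\]
Sum over $w'$ and use $\sum\tilde\xi_{w'}=0$. With $c_+=\sum c_w$, $J=\sum j_w\tilde\xi_w$ and $\Xi=\sum\mu_w\tilde\xi_w$, we find
\[
c_+j_w=\sum_{w'}N_{ww'}+\Cov(\tilde S\,\Xi-J,\xi_w).
\]
We have $\Var J\le2\sum c_wj_w^2\le4E\tilde S^2$. So \eqref{bessel} yields
\[
c_+^2\sum_wj_w^2/c_w\le2k\sum_{w\ne w'}e_{ww'}+8E\tilde S^2\Xi^2+32E\tilde S^2 .
\]
Now $E\Xi^2\le k$, $|\Xi|\le k$ and $\E\tilde S^4\le Cn^2$. Splitting according to whether $\tilde S^2\le n\sqrt k$ gives $\E\tilde S^2\Xi^2\le Cnk^{3/2}$. For $b>0$ let $\mathcal A_k=\{c_+\ge bk/4\}$. By exchangeability of the ports,
\begin{equation}\label{AG}
\E\big[1_{\mathcal A_k}j_k^2/c_k\big]\le Cb^{-2}(\mathcal D_{k-2}+nk^{-3/2}).
\end{equation}

\emph{Step 4: summation.} Start with $k_1$ ports and reveal the coins in reverse order. Let $\mathcal F_k$ be the information available when $k$ coins remain hidden. Define
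\[
U_k=k^{-2}\sum_{w,w'\le k}\xi_w(1-\xi_{w'})q_{u_wu_{w'}},\qquad\mathcal B=\{U_k<b\text{ for some }k\in[k_0,k_1]\}.
\]
Hoeffding's inequality for $U$-statistics, applied given $\G$, the covariates, the types and $d$, shows that $\P(\mathcal B)\le\P(\bar q<8b)+\sum_{k\ge k_0}e^{-cb^2k}$.

Exchanging $(\xi_w,\xi_{w'})=(1,0)$ for $(0,1)$ multiplies the conditional probability by at least $q_{u_wu_{w'}}$. So both $\mu_w$ and $1-\mu_w$ are at least $E\{\xi_w(1-\xi_{w'})q_{u_wu_{w'}}\mid\mathcal F_k\}$. Hence $c_+\ge(k/2)E(U_k\mid\mathcal F_k)$.

Failure of $\mathcal A_k$ thus forces $\P(\mathcal B\mid\mathcal F_k)\ge1/2$. By Doob's inequality, some $\mathcal A_k$ with $k_0\le k\le k_1$ fails with probability at most $2\P(\mathcal B)$. The terms $j_k^2/c_k$ are the conditional variances of the increments of the martingale $E(S\mid\mathcal F_k)$. Their expected sum from the first failure onward is at most
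\[
\E[(S-ES)^2;\ \text{some }\mathcal A_k\text{ fails}]\le Cn\,\P(\mathcal B)^{1/2}.
\]
Combining this with \eqref{energy}, \eqref{first} and \eqref{AG} gives
\[
\int_{D_1}^{D_2}\{V_D(k_1,0)-V_D(0,0)\}\,dD\le Ck_0^2+Cb^{-2}\Big(k_1+\frac n{\sqrt{k_0}}\Big)+Cn\sup_D\P(\mathcal B)^{1/2}.
\]
Average over $k_1\sim\mathrm{Poisson}(\epsilon n)$, divide by $n$ and let $n\to\infty$. Then let $\epsilon\to0$, $k_0\to\infty$ and $b\to0$, in this order. Lemma \ref{L3} completes the proof of (b). \qed

\subsection{Proof of Theorem \ref{T2}}

Write $I=I(D)$ and fix a small $\delta>0$. Apply Lemma \ref{L1}(b) to each coordinate of $T$, with small $\tau$. The variable $T-E(T\mid d)$ is orthogonal to all functions of $d$. So Theorem \ref{T1}(c) gives a vector $F$ of local statistics such that $U=T-F$ satisfies
\begin{equation}\label{approx}
\limsup_nn^{-1}\E\|\nabla\ell_c(\gamma_n)-(U-EU)\|^2\le\delta^2
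\end{equation}
along every admissible sequence. The constant limits of $n^{-1}\Cov U$ and $n^{-1}\Cov(U,T)$ are therefore within $C\delta$ of $I$.

Given the design, $U$ is a sum of $O_p(n)$ terms with bounded moments and a dependency graph of bounded degree. It obeys the central limit theorem [\cite{CS}]. Letting $\delta\to0$ gives $\Delta_n:=n^{-1/2}\nabla\ell_c(\gamma_n)\xrightarrow{d}N(0,I)$.

The sequence with $\gamma_n+t/\sqrt n$ in place of $\gamma_n$ is admissible too. The two laws are mutually contiguous, since their likelihood ratios have conditional second moments at most $\exp(C|\G|/n)$. The mean of $U$ differs between them by $\Cov(U,T)t/\sqrt n+o_p(\sqrt n)$. Using \eqref{approx} for both sequences and letting $\delta\to0$, we get
\[
n^{-1/2}\nabla\ell_c(\gamma_n+t/\sqrt n)=\Delta_n-It+o_p(1).
\]
Concavity allows integration along rays, and gives
\[
\ell_c(\gamma_n+t/\sqrt n)-\ell_c(\gamma_n)=t^\top\Delta_n-\tfrac12t^\top It+o_p(1)
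\]
uniformly on compact sets. As $I$ is positive definite, a maximizer exists with probability tending to one, and $\sqrt n(\widehat\gamma-\gamma_n)=I^{-1}\Delta_n+o_p(1)$. The two limit laws follow.

The last display also says that $\log E(e^{t^\top\Delta_n}\mid d)\to t^\top It/2$ in probability. So the conditional law of $\Delta_n$ given $d$ converges to $N(0,I)$, together with all exponentially tilted moments. This gives the convergence of the Hessian, and hence uniqueness. \qed

\subsection{Proof of Theorem \ref{T3}}

We first treat attainment. By the preceding proof with $\gamma_n=\gamma^*$, the conditional critical value of $t^\top\Delta_n$ tends to $\Phi^{-1}(1-\alpha_0)\sqrt{t^\top It}$. Under $\gamma^*+t/\sqrt n$, the limit law of $\Delta_n$ is $N(It,I)$. This gives the stated power.

For the upper bound, let $D$ be arbitrary. From now on put $S=-t^\top T$ and $\gamma_1=\gamma^*+t/\sqrt n$. Fix $\delta>0$. Lemma \ref{L1}(b) gives a local statistic $F$ with $\lim n^{-1}\Var(S-F)\le t^\top It+\delta$.

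We may take each $F_v$ to be a polynomial from a fixed finite list. Indeed, its boundedly many arguments have a mass function at most $Ce^{-\|x\|_1}$. Polynomials are dense in $L^2$ of this weight, and uniformly bounded functions form a totally bounded set there. Since each term overlaps boundedly many others, the replacement changes the variance by an arbitrarily small multiple of $n$. With probability tending to one, the design then satisfies $|\G|\le Cn$ and
\[
\sigma^2:=n^{-1}\Var_{\theta^*,\gamma^*}(S-F)\le t^\top It+2\delta .
\]
Fix such a design.

\emph{A path of priors.} Let $\varpi(x)\propto\exp\{-1/(1-x^2/\eta^2)\}$ on $(-\eta,\eta)$. Under $Q_0$, the coordinates of $\theta-\theta^*$ are independent with density $\varpi$, and $a$ follows \eqref{model} at $(\theta,\gamma_1)$. For a smooth function $h(\theta)$ chosen below and $0\le s\le1$, let
\[
dQ_s/dQ_0\propto\exp\{s(S-h)/\sqrt n\}.
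\]
Given $\theta$, $Q_s$ is the model at $\gamma_1-st/\sqrt n$. So $Q_1$ is a mixture of null laws with $\|\theta-\theta^*\|_\infty\le\eta$.

Under $Q_s$, the density of $\theta$ given $a$ is proportional to $\mu_s(\theta)e^{\theta^\top d}$, where
\[
\mu_s(\theta)=\prod_v\varpi(\theta_v-\theta_v^*)\exp\Big\{-\sum_e\lambda_e(\theta,\gamma_1)-sh(\theta)/\sqrt n\Big\}.
\]
Put $H_s=\mu_s^{-1}F(-\nabla_\theta)\mu_s$. Integration by parts gives
\begin{equation}\label{ibp}
E_{Q_s}(H_s\mid a)=F(d).
\end{equation}

The function $H_0$ does not involve $h$. It is a sum of at most $2n$ terms, each depending on boundedly many coordinates of $\theta$, and each coordinate enters boundedly many terms. The terms have bounded moments, because the ratios $\varpi^{(l)}/\varpi$ have moments of all orders.

Multiply each term by a smooth cutoff, with values in $[0,1]$, that vanishes when one of its coordinates is near an end of its range. For any $\iota>0$ this gives a sum $\tilde H$ of smooth bounded terms with $\Var_{Q_0}(H_0-\tilde H)\le\iota^2n$. We choose
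\[
h=E_{\theta,\gamma_1}(S-F)+\tilde H .
\]
Derivatives of $h$ in tame coordinates are bounded and local. By Leibniz's rule, $H_s-H_0$ is a sum of $O(n)$ boundedly overlapping terms with $L^2$-norm $O(n^{-1/2})$. Hence $\Var_{Q_0}(H_s-H_0)=O(1)$.

Next, $\|dQ_s/dQ_0\|_{L^2(Q_0)}$ is bounded for large $n$ by a constant that does not depend on $\iota$. To see this, write
\[
S-h=(S-E_{\theta,\gamma_1}S)+(E_{\theta,\gamma_1}F-\tilde H).
\]
Given $\theta$, the first part is a centred Poisson sum, whose exponential moments at scale $n^{-1/2}$ are bounded. The second part splits into boundedly many sums of independent bounded terms, whose variances are bounded independently of $\iota$. Now apply H\"older's inequality and the bound $Ee^x\le e^{Ex^2}$ for centred $|x|\le1$. After centring, the normalizing constant is at least one by Jensen's inequality.

\emph{The power along the path.} Put $g(s)=E_{Q_s}\varphi_n$ and $W=\{S-F-E_{\theta,\gamma_1}(S-F)\}/\sqrt n$. Then $g'(s)=n^{-1/2}\Cov_{Q_s}(\varphi_n,S-h)$, and
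\[
S-h=\sqrt n\,W+(F-H_s)+(H_s-\tilde H).
\]
The middle term is uncorrelated with $\varphi_n$, by \eqref{ibp}. The last contributes $O(\iota)+o(1)$ to $g'(s)$, by the preceding bounds.

Given $\theta$, the variable $W$ is a locally dependent sum. Under $Q_s$, its conditional mean and variance are within $C_F\eta$ of their values at $\theta^*$. By the central limit theorem, its law under $Q_s$ is close in Wasserstein distance to a normal law of variance $\sigma^2$. The error vanishes as $n\to\infty$ and then $\eta\to0$.

The covariance of such a normal variable with a $[0,1]$-valued variable of mean $g$ is at most $\sigma\Phi'(\Phi^{-1}(g))$ in absolute value. Therefore
\[
|g'(s)|\le\sigma\,\Phi'(\Phi^{-1}(g(s)))+\iota',
\]
where $\iota'$ is arbitrarily small if we choose $\eta$ small, then $\iota$ small, then $n$ large. Integrating gives
\[
g(0)\le\Phi\{\Phi^{-1}(g(1))+(t^\top It+2\delta)^{1/2}\}+\delta .
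\]

The right side is concave and increasing in $g(1)$, and validity gives $\limsup\E g(1)\le\alpha_0$. So $\limsup\E g(0)$ obeys the same bound with $\alpha_0$ in place of $g(1)$. Let $\delta$ and $\eta$ tend to zero slowly with $n$. Under $Q_0$, the vector $\theta-\theta^*$ is independent of the design. Hence some nonrandom $\vartheta_n$ with $\|\vartheta_n\|_\infty\le\eta_n$ gives power at most $\E g(0)$. \qed

\subsection{Proof of Theorem \ref{T4}}

The idea of using linear independence of the outcome probabilities comes from the zero-information result of \cite{Chamberlain} for binary panels. Under the alternative $\gamma_1=\gamma^*+t/\sqrt n$, let the coordinates of $\theta-\theta^*$ be independent and uniform on $[-\eta,\eta]$. Under the null, use the same law for $\beta$. Condition on $\beta$ and the design, so that the senders are independent.

For a set $J$ of neighbours of sender $i$, the probability that all counts to $J$ vanish is
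\[
f_J(\alpha_i,\gamma)=\exp\{-e^{\alpha_i}w_J(\gamma)\},\qquad w_J(\gamma)=\sum_{j\in J}e^{\beta_j+Z_{ij}^\top\gamma}.
\]
These probabilities determine the law of the indicators of sender $i$. Call $i$ \emph{separated} if its valence is at most $A$ and the numbers $w_J(\gamma^*)$ are at least $8^{-A}$ apart. The difference of any two of them has a bounded density. So the expected total valence of the other senders is at most $\delta_An$, where $\delta_A\to0$ as $A\to\infty$.

For a separated sender, the functions $f_J(\cdot,\gamma^*)$ are linearly independent. By compactness, their Gram matrix under the uniform law has a uniformly bounded inverse. So there is a function $g$ in their span, with $\|g\|_\infty=O(n^{-1/2})$, such that
\[
\int f_J(\cdot,\gamma^*)(1+g)=\int f_J(\cdot,\gamma_1)\qquad\text{for all }J .
\]
The case $J=\emptyset$ shows that $1+g$ is a probability density for large $n$. With this null prior for $\alpha_i$, the indicators of sender $i$ have the same law under both hypotheses.

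For the other senders keep the uniform prior. Each of their edges adds at most $C/n$ to the Kullback--Leibler divergence. By Pinsker's inequality, the expected total variation distance between the two mixtures is at most $C\sqrt{\delta_A}$. So it tends to zero, and the average power of a valid test is at most $\alpha_0+o(1)$. Let $\eta\to0$ slowly and choose $\vartheta_n$ as in the proof of Theorem \ref{T3}. \qed

\end{document}
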